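# Existence and Association Problems for Many Quantum Sources

Claude

*Autonomous unpublished manuscript*

*Abstract*—The existence problem asks whether a source coincides with one of $M$ given sources or has Chernoff information at least $\alpha$ from all of them. We determine, up to logarithmic factors, how many samples this takes when the sources are arbitrary quantum states of dimension $d$. For $\log M\le d^2$, the answer is $\big(d+(d\log M)^{2/3}\big)/\alpha$. Matching bounds are also obtained under trace-distance separation. Thus about $e^{\sqrt d}$ states can be tested for essentially the price of one, and beyond this point the cost follows a two-thirds power law. The test starts from a dimension-free bound for the association problem that requires no separation among the given states. We also show that when the states are available only through training copies, a bounded ratio of training to testing lengths can make the problem polynomially harder.

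## I. INTRODUCTION

Liu, Liang and Cui [1] considered two decisions about a testing sequence and $M$ sources. The *existence* problem is to decide whether any of the sources generated the sequence. The *association* problem is to decide which one did. They analyzed the maximum error probability for fixed $M$, and asked how the sample size must scale when $M$ grows. With known sources, the cost of growing $M$ is capped by the cost of estimating the source, so the question is richest when the alphabet grows as well.

We study this question for quantum sources. A distribution is replaced by a $d\times d$ density matrix, and a sequence by independent copies that may be measured jointly. The existence problem is then the general problem of testing a finite property of quantum states. It arises, for example, when one checks that a device prepares one of its permitted outputs.

For pure states, $O(\log M)$ copies suffice at constant separation [3]. The survey [2] lists the mixed-state case as open. One mixed state requires $\Theta(d)$ copies [4], [5]. Amplifying that test and applying the quantum OR lemma [3] gives $O(d\log M)$ copies, while tomography gives $O(d^2)$ [6], [7]. When $\log M=d$, these results leave the answer anywhere between $d$ and $d^2$. We show that it is $d^{4/3+o(1)}$.

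### A. Contributions

Our main result characterizes the worst-case number of copies for the existence problem, up to logarithmic factors, in all three parameters: dimension, number of states and separation. The optimal test is polynomially better than testing the states one by one. Yet existence can be polynomially harder than association and single-state testing together.

The test has two ingredients. The first is a measurement that finds a given state within squared Hellinger distance $(\log M)/n$ of the source. The second verifies this candidate while tolerating the remaining error. For the converse, we construct low-rank perturbations of the maximally mixed state that imitate a full-rank perturbation, and show that a small set of them suffices.

We also give necessary and sufficient training lengths for the nonparametric model. These two bounds do not match in general.

### B. Related Work

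For classical sources, growing numbers of hypotheses were studied in [8], and large alphabets with training data in [9], [10]. Testing a class by learning and then verifying is the method of [11]. The cost of tolerance in the verification step was studied in [12].

For quantum association, the error exponent was found in [13] and refined in [14]. Pairwise separated states can be identified from $O(\log M)$ copies [15]. Without separation, [16] gives trace-distance guarantees with higher powers of $\log M$.

Several ideas below come from earlier work. Our association measurement uses the decoder of [17]. Its analysis is a noncommutative version of the risk bounds for progressive mixtures and tempered posteriors [18], [25]; related measurements appear in shadow tomography [19]. Our verification statistic is a clipped version of the one in [4], and grouping eigenvalues by size is standard [20]. The idea of tilting products of random matrices by a power of the trace, and then matching the resulting functions of the contents of a Young diagram, is from the spectrum estimation lower bound of [21]. We use no result of that paper, and our factors differ because the null ensemble must admit a small cover. The covering step is a form of the covering lemma of [22].

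### C. Organization

Section II gives the model. Section III constructs the tests and proves the theorems. Section IV concludes. The appendices contain the proofs of the main lemmas.

## II. PROBLEM FORMULATION

Let $\sigma_1,\dots,\sigma_M$ be states on $\mathbb C^d$, $d\ge3$. We observe $n$ copies of an unknown state $\rho$. The quantum Chernoff information is
$$\xi(\rho,\sigma)=\max_{s\in[0,1]}-\log\operatorname{tr}\rho^s\sigma^{1-s}.$$
The existence problem is to test
$$H_0:\ \min_i\xi(\rho,\sigma_i)\ge\alpha\qquad\text{against}\qquad H_1:\ \rho\in\{\sigma_1,\dots,\sigma_M\}.$$
No separation among the $\sigma_i$ is assumed. If all states, including $\rho$, are restricted to be diagonal, this is the model of [1].

In the *parametric* model the $\sigma_i$ are known. Let $n^*(d,M,\alpha)$ be the least $n$ such that every set of at most $M$ states has a test with maximum error probability at most $1/3$. Define $n^*_{\rm tr}(d,M,\varepsilon)$ likewise, with $H_0:\min_i\frac12\|\rho-\sigma_i\|_1\ge\varepsilon$. In the *nonparametric* model the test receives only $\bar n$ training copies of each $\sigma_i$, and we put $\beta=\bar n/n$. Throughout,
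$$L=\min\{\log M,\ d^2\}.$$

In the association problem, the goal is to output an index $\hat\jmath$ for which $h(\rho,\sigma_{\hat\jmath})$ is small, where $h(\rho,\sigma)=1-\operatorname{tr}\sqrt\rho\sqrt\sigma$. We write $D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$.

The Bures metric on positive semidefinite matrices is
$$B(\Lambda,\Gamma)=\min\{\|X-Y\|_2:\ XX^\dagger=\Lambda,\ YY^\dagger=\Gamma\},$$
where $\|\cdot\|_2$ is the Frobenius norm. It does not increase when both arguments are compressed by one projector, or when one positive semidefinite matrix is added to both. Also $B^2(\Lambda,\Gamma)\le\|\Lambda-\Gamma\|_1$. For states we have the standard inequalities
$$h\le B^2\le2h,\qquad \tfrac12\|\rho-\sigma\|_1\le B,\qquad h\le\xi\le-2\log(1-h).\tag{1}$$
In particular, $\xi\ge\alpha$ implies $B^2\ge\alpha/3$ for $\alpha\le1$.

The letters $c$ and $C$ denote small and large positive universal constants, which may change between occurrences.

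## III. MAIN RESULTS

### A. Existence Problem: Binary Composite Hypothesis Testing

The test has two stages. It first selects a candidate $\sigma_{\hat\jmath}$ by the measurement of Section III-B. It then applies the test of Section III-C to fresh copies, and decides $H_1$ if the candidate is accepted.

**Theorem 1.** *For all $d\ge3$, all $M\ge1$, and all $\alpha,\varepsilon$ below a universal constant,*
$$\frac c\alpha\Big(d+\frac{(dL)^{2/3}}{\log^{10}d}\Big)\ \le\ n^*(d,M,\alpha)\ \le\ \frac{C\log^3(d/\alpha)}{\alpha}\Big(d+(dL)^{2/3}\Big),\tag{2}$$
*and*
$$c\Big(\frac{d+L}{\varepsilon^2}+\frac{(dL/\varepsilon^2)^{2/3}}{\log^{10}d}\Big)\ \le\ n^*_{\rm tr}(d,M,\varepsilon)\ \le\ C\log^3d\,\Big(\frac{d+L}{\varepsilon^2}+\Big(\frac{dL}{\varepsilon^2}\Big)^{2/3}\Big).\tag{3}$$

*Proof.* See Section III-D. □

The exponent $2/3$ has a simple explanation. Suppose that the separation is constant and the candidate is $I/d$. After the first stage, a legitimate source may still have exceptional eigenvalues of total mass $L/n$. Those above $n^{-1/2}$ can be detected and discounted. Those below this level can shift $\operatorname{tr}\rho^2$ by $Ln^{-3/2}$, whereas an alternative may shift it by only about $1/d$. The two shifts agree when $n=(dL)^{2/3}$.

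**Corollary 1.** *Fix a small $\alpha$ and let $\log M=d^{\,t+o(1)}$ with $0\le t\le2$. Put $e(t)=\max\{1,\,2(1+t)/3\}$. With $n=d^{\,a}$ copies, the worst-case error probability can be made to vanish as $d\to\infty$ if $a>e(t)$, and cannot if $a<e(t)$.*

*Proof.* Apply (2). A majority vote over independent runs has error at most $2e^{-cn/n^*}$. □

The next theorem describes the role of the training length.

**Theorem 2.** *Consider the nonparametric model with $\log M\le d^2$ and $\alpha$ below a universal constant.*

*(a) The testing length on the right of (2) suffices if $\beta\ge Cd^2\log^2(d/\alpha)/\max\{L,\sqrt d\}$.*

*(b) For every testing length, maximum error at most $1/3$ requires $\bar n\ge cd\sqrt L/\alpha$.*

*Proof.* See Section III-D. □

For example, let $\log M=d$ and fix $\alpha$. A bounded $\beta$ forces $n=\Omega(d^{3/2})$, whereas long training sequences allow $n=d^{4/3+o(1)}$.

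### B. Association Problem: Multiple Hypothesis Testing

Suppose first that all $\sigma_j$ are invertible. For $t\ge0$ define
$$S_t=\sum_j\sqrt{\sigma_j}^{\,\otimes t},\qquad \Pi^t_j=\int_0^\infty(S_t+u)^{-1}\sqrt{\sigma_j}^{\,\otimes t}(S_t+u)^{-1}\,du,\tag{4}$$
with $S_0=M$. The operators $\Pi_j^t$ are positive and sum to the identity. Choose $t$ uniformly from $\{0,\dots,n-1\}$, measure $t$ copies with $\{\Pi^t_j\}_j$, and output the result $\hat\jmath$. Singular states are handled by a limit in the proof.

**Theorem 3.** *For any $\sigma_1,\dots,\sigma_M$ there is a measurement on $n$ copies such that, for every state $\rho$,*
$$\mathbb E\,h(\rho,\sigma_{\hat\jmath})\le\frac{\log M}{n}+\frac12\min_jD(\rho\|\sigma_j).$$

*Proof.* See Section III-D. □

### C. Verification of the Candidate

For $\Lambda\succeq0$, let $\mathrm{Poi}(\Lambda)$ denote a Poisson$(\operatorname{tr}\Lambda)$ number of copies of $\Lambda/\operatorname{tr}\Lambda$. Weak Schur sampling, recalled in Appendix A, turns these copies into a Young diagram $\lambda$ with one box per copy. The box in row $i$ and column $j$ has *content* $z=j-i$.

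To compare $\Lambda$ with $bI$, we use the statistic
$$Z(\lambda)=\frac{db^2}{2}+\sum_{\square\in\lambda}\big(\min\{z(\square),\tau\}-b\big),\qquad\tau=100\big(b+\sqrt{bd}\big).\tag{5}$$
Clipping at $\tau$ limits the effect of large eigenvalues without locating their eigenvectors.

**Lemma 1.** *Let $Cd\le\theta\le bd$. Given $\mathrm{Poi}(\Lambda)$, reject if $|\lambda|>3bd/2$ or $Z(\lambda)>b\theta/30$. With probability at least $0.9$, this test accepts if $B^2(\Lambda,bI)\le c\theta\min\{1,\sqrt{b/d}\}$, and rejects if $B^2(\Lambda,bI)\ge\theta$.*

*Proof.* See Appendix B. □

To treat both separations together, put $\kappa=\alpha$ under Chernoff separation. Under trace separation, put $\alpha=\varepsilon^2$ and $\kappa=1$. Let $J=\lceil\log_2(d/\kappa)\rceil$.

**Lemma 2.** *Let $\sigma$ be known and $m\ge CJd/\alpha$. There is a test on $O(mJ\log J)$ copies of $\rho$ which, with probability at least $0.9$, rejects if $\rho$ is separated from $\sigma$, and accepts if*
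$$mB^2(\rho,\sigma)\le c\,\frac{m\alpha}{J}\min\Big\{1,\frac{\sqrt{m\kappa}}d\Big\}.\tag{6}$$

*Proof.* See Appendix C. □

### D. Technical Proofs

*Proof of Theorem 3.* Assume that $\rho=\sum_ar_a|a\rangle\langle a|$ and all $\sigma_j$ are invertible. Put $h_j=h(\rho,\sigma_j)$ and $\Phi_t=\operatorname{tr}\rho^{\otimes t}\log S_t$. The purification $|\psi\rangle=\sum_a\sqrt{r_a}|a\rangle|a\rangle$ satisfies $\langle\psi|X\otimes\rho^{-1/2}|\psi\rangle=\operatorname{tr}X\sqrt\rho$.

Place $\psi$ on copy $t+1$ and a reference system, and let $U=I\otimes|\psi\rangle$ be the corresponding isometry. Then
$$U^\dagger\log\big(S_{t+1}\otimes\rho^{-1/2}\big)U\ \preceq\ \log\sum_j(1-h_j)\sqrt{\sigma_j}^{\,\otimes t}\ \preceq\ \log S_t-\sum_jh_j\Pi_j^t.$$
The first step is the operator Jensen inequality. The second bounds the operator concave function $\log$ by its tangent at $S_t$, whose linear part is the integral in (4). Taking expectations in $\rho^{\otimes t}$ gives
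$$\sum_jh_j\operatorname{tr}\rho^{\otimes t}\Pi_j^t\le\Phi_t-\Phi_{t+1}+\tfrac12\operatorname{tr}\rho\log\rho.$$
Now $\Phi_0=\log M$. Operator monotonicity gives $\Phi_n\ge\frac n2\operatorname{tr}\rho\log\sigma_j$ for every $j$. Averaging over $t<n$ proves the bound, which extends to singular $\rho$ by continuity.

For general $\sigma_j$, use $(1-\delta)\sigma_j+\delta I/d$. This increases $D(\rho\|\sigma_j)$ by at most $-\log(1-\delta)$. The set of measurements is compact, so we may take a convergent subsequence as $\delta\to0$. □

*Proof of Theorem 1, upper bounds.* Tomography attains $B^2\le\eta$ with probability $1-\delta$ from
$$O\big((d^2\log(d/\eta)+\log(1/\delta))/\eta\big)\tag{7}$$
copies [6]. It attains trace distance $\varepsilon$ with constant confidence from $O(d^2/\varepsilon^2)$ copies [7]. This settles the case $\log M>d^2$.

Otherwise take
$$m=\Big\lceil CJ\Big(\frac{d+L}\alpha+\Big(\frac{dL}\alpha\Big)^{2/3}\kappa^{-1/3}\Big)\Big\rceil.\tag{8}$$
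The right side of (6) is then at least $40L$. Select $\hat\jmath$ from $m$ copies, and apply Lemma 2 to $\sigma_{\hat\jmath}$ with fresh copies.

Under $H_1$, Theorem 3, (1) and Markov's inequality give $mB^2(\rho,\sigma_{\hat\jmath})\le40L$ with probability at least $0.95$. Under $H_0$, the source is separated from every candidate. Both errors are therefore at most $0.15$. The test uses $O(mJ\log J)$ copies. Since $L\le(dL)^{2/3}$, both upper bounds follow. □

The converse rests on two lemmas.

**Lemma 3.** *Let $d\ge C$, and let $\nu,n$ be integers with $Cd\le\nu\le n\le cd^2/\log^{10}d$. There are random states $\rho_0,\rho_1$ such that:*

1. *$\frac12\|\mathbb E\rho_0^{\otimes n}-\mathbb E\rho_1^{\otimes n}\|_1\le0.04$;*
2. *every realization of $\rho_0$ has trace distance at least $\sqrt{d/\nu}/240$ from every realization of $\rho_1$;*
3. *the eigenvalues of $\rho_0$ that exceed $1/d$ always sum to at most $C\sqrt n\log^5d/\nu$.*

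*Proof.* See Appendix D. □

**Lemma 4.** *Let $\rho$ be a random state. Suppose that the eigenvalues of $\rho^{\otimes n}$ exceeding $e^\ell d^{-n}$ always sum to at most $0.01$. If $\log M\ge\ell+10$, there are realizations $\sigma_1,\dots,\sigma_M$ such that $\frac1M\sum_i\sigma_i^{\otimes n}$ is within trace distance $0.02$ of $\mathbb E\rho^{\otimes n}$.*

*Proof.* Obtain $\omega$ from $\rho^{\otimes n}$ by setting those eigenvalues to zero. For independent copies $\omega_i$,
$$\mathbb E\Big\|\frac1M\sum_i\omega_i-\mathbb E\omega\Big\|_1\le\Big(\frac{d^n\,\mathbb E\operatorname{tr}\omega^2}{M}\Big)^{1/2}\le\Big(\frac{e^\ell}M\Big)^{1/2}\le0.01.$$
Undoing the truncation adds at most $0.02$ to this norm. □

*Proof of Theorem 1, lower bounds.* A test with maximum error $1/3$ forces trace distance at least $1/3$ between any mixture of $n$-copy states under $H_0$ and any such mixture under $H_1$. We start with (3).

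Testing $\rho=I/d$ requires $cd/\varepsilon^2$ copies for all $d\ge2$ [4]. This covers bounded $L$, so assume that $L$, and hence $d$, is large.

*The term $L/\varepsilon^2$.* We may assume that $d$ is even. Let $\gamma=4\varepsilon$ and $\rho=(I+\gamma Y)/d$, where $Y$ is a Haar-random traceless reflection. Sample an eigenvalue of $\rho^{\otimes n}$ according to its mass, and multiply it by $d^n$. The logarithm of the result has mean at most $n\gamma^2$ and variance at most $4n\gamma^2$. Thus Lemma 4 applies with $\ell=2n\gamma^2+100$.

For a fixed reflection $Y'$, we have $\|Y-Y'\|_1\ge d-\operatorname{tr}YY'$. Concentration on the unitary group gives $P(\operatorname{tr}YY'>d/2)\le e^{-cd^2}$.

Take the set of $\lfloor e^{c'L}\rfloor$ states supplied by Lemma 4, where $c'$ is small. This is possible when $n\le cL/\varepsilon^2$. With probability at least $0.99$, a fresh $\rho$ is $\varepsilon$-far from the whole set. Conditioning on this event gives a mixture under $H_0$ within distance $0.03$ of a mixture under $H_1$.

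*The two-thirds term.* Put
$$\nu=\lfloor d/(240\varepsilon)^2\rfloor,\qquad n=\lfloor c(\nu L)^{2/3}/\log^{10}d\rfloor.$$
If $\nu L>d^3$, then $(\nu L)^{2/3}\le\nu L/d$, and the term $L/\varepsilon^2$ dominates. If $n<\nu$, the term $d/\varepsilon^2$ dominates. Otherwise Lemma 3 applies.

Sample $n$ eigenvalues of $\rho_0$ independently according to their masses. Their product is at most $d^{N-n}$, where $N$ counts the sampled eigenvalues exceeding $1/d$. By property 3 and Markov's inequality, Lemma 4 applies to $\rho_0$ with
$$\ell=Cn^{3/2}\log^6d/\nu\le L-10.$$
Use the resulting $M$ states under $H_1$, and $\rho_1$ under $H_0$. Property 2 gives the required separation, and the two mixtures are within distance $0.06$. This proves (3).

*Chernoff separation.* Take a hard problem in dimension $d-1$ with a fixed small trace separation $\varepsilon_0$. Replace every state by
$$\tilde\rho=(1-\mu)|0\rangle\langle0|\oplus\mu\rho,\qquad\mu=2\alpha/\varepsilon_0^2.\tag{9}$$
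Since $h(\tilde\rho,\tilde\sigma)=\mu h(\rho,\sigma)$, (1) gives Chernoff separation at least $\alpha$. One can prepare $\tilde\rho^{\otimes n}$ from a Binomial$(n,\mu)$ number of copies of $\rho$. This number exceeds $100n\mu$ with probability at most $0.01$. After a constant number of repetitions, we obtain $n^*_{\rm tr}(d-1,M,\varepsilon_0)\le C\mu\,n^*(d,M,\alpha)$. This proves (2). □

*Proof of Theorem 2.* (a) Let $L'=\max\{L,\sqrt d\}$. Define $m$ by (8), with $L'$ in place of $L$ and $\alpha/8$ in place of $\alpha$. This changes $m$ by a constant factor. Put $\eta=L'/(m\log(dm))$.

By (7), the training copies suffice to estimate all $\sigma_i$ to accuracy $B^2\le\eta$ with probability $0.99$. Mix each estimate with $I/d$, giving the latter weight $\eta$, and call the result $\tilde\sigma_i$. Then $B^2(\sigma_i,\tilde\sigma_i)\le C\eta$.

The inequality $D(\rho\|\sigma)\le2(2+\log\|\sigma^{-1}\|)\,h(\rho,\sigma)$ of [23] gives $D(\sigma_i\|\tilde\sigma_i)\le CL'/m$. Under $H_1$, Theorem 3 therefore yields $\mathbb E\,h(\rho,\tilde\sigma_{\hat\jmath})\le CL'/m$. Under $H_0$, the triangle inequality for $B$ and (1) give $\xi(\rho,\tilde\sigma_i)\ge\alpha/8$ for all $i$. The parametric test thus works on the $\tilde\sigma_i$ when the constant in (8) is large enough.

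(b) We first use constant trace separation and $N$ training copies. The testing state is $I/d$ under both hypotheses. Bounded $L$ is again covered by [4].

Let $V$ be the Wishart matrix of Appendix D, with $\nu$ a large constant multiple of $d$. Under $H_0$, take $M'=\lfloor e^{c'L}\rfloor$ independent states distributed as $V/\operatorname{tr}V$. By (15), their median trace distance from $I/d$ is at least a constant. Each is the reduced state of a uniform unit vector in $\mathbb C^{d\nu}$. By Lévy's lemma, for small $c'$ all of them are at least half that far with probability $0.99$. Under $H_1$, replace a uniformly chosen state by $I/d$.

By invariance, it suffices to apply weak Schur sampling to each training set. The trace of $V$ is independent of $V/\operatorname{tr}V$. By (13), the likelihood ratio of $I/d$ against the random state is therefore
$$q(\lambda)=\prod_{t<N}\Big(1+\frac t{d\nu}\Big)\Big/\prod_{\square\in\lambda}\Big(1+\frac z\nu\Big),\qquad \log q\le\frac1\nu\Big(\frac1d\binom N2-\sum_\square z\Big)+\frac1{\nu^2}\sum_\square z^2.$$
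Under $I/d$, distinct swaps are uncorrelated. Hence $\sum z$ has mean $\binom N2/d$ and variance at most $N^2/2$ (Fact 3 of Appendix A). For $N\le d^2$, (11) gives $\max|z|\le C\sqrt N$ with high probability. Thus $\log q\le\ell:=C(1+N^2/d^2)$ with probability $0.99$.

The overall likelihood ratio is the average of $M'$ independent copies of $q$. Truncating at $e^\ell$, as in Lemma 4, shows that the two mixtures are within distance $0.02$ if $\log M'\ge\ell+10$. Hence $N\ge cd\sqrt{\log M'}$ is necessary.

Finally apply (9), starting from dimension $d-1$. With probability $0.99$, all $M'$ binomial counts are at most $2\bar n\mu+C\log M'$. For small $c'$, the second term is less than half of $cd\sqrt{\log M'}$. The claim follows. □

## IV. CONCLUSION

Testing whether a quantum source is one of $M$ given states takes $(d+(d\log M)^{2/3})/\alpha$ copies up to logarithmic factors, until this reaches the cost of tomography. The exact logarithmic factors remain open, as does the full tradeoff between training and testing lengths.

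## APPENDIX A: FACTS ON WEAK SCHUR SAMPLING

Weak Schur sampling measures the isotypic components of $(\mathbb C^d)^{\otimes n}$. On $\rho^{\otimes n}$ it returns $\lambda$ with probability $\dim(\lambda)s_\lambda(\rho)$. Here $s_\lambda$ is the Schur polynomial of the eigenvalues, and $\dim(\lambda)$ counts standard tableaux. The trace distance between unitarily invariant mixtures of tensor powers equals the total variation distance between their laws of $\lambda$. See [4], [7] for this background.

*Fact 1.* The diagram $\lambda$ is distributed as the RSK shape of a word whose letters are i.i.d. from the spectrum of $\rho$. Its first row and column are the lengths of the longest weakly increasing and strictly decreasing subsequences. Deleting all letters above a given value yields a subdiagram.

*Fact 2* [7, Theorem 1.11]. If one spectrum majorizes another, their diagrams with $n$ boxes can be coupled so that the first always dominates the second. Moving up in dominance order moves boxes to larger contents. Hence $Z$ in (5) is monotone under this coupling.

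*Fact 3.* The sum of all pairwise swaps acts on component $\lambda$ as the scalar $\sum_\square z$. Let $Z_0$ be (5) without clipping. Under $\mathrm{Poi}(\Lambda)$, with eigenvalues $x_i$,
$$\mathbb EZ_0=\frac12\sum_i(x_i-b)^2,\qquad\operatorname{Var}Z_0=\sum_ix_i(x_i-b)^2+\frac12\Big(\sum_ix_i\Big)^2.\tag{10}$$
Indeed, the swap sum has mean $\frac12\operatorname{tr}\Lambda^2$. Pairs of equal swaps contribute $\frac12(\operatorname{tr}\Lambda)^2$ to its variance, and pairs sharing one index contribute $\operatorname{tr}\Lambda^3$. Its covariance with $|\lambda|$ is $\operatorname{tr}\Lambda^2$.

*Fact 4.* The probability that the first row has length at least $j$ is at most
$$\binom nj s_{(j)}(\rho)\le\Big(\frac{e^2n(1+j\|\rho\|)}{j^2}\Big)^j.\tag{11}$$
The left side is the expected number of weakly increasing subsequences of length $j$. The cycle expansion gives $j!\,s_{(j)}(\rho)\le\prod_{i<j}(1+i\|\rho\|)$. The same bound holds for the first column, and for a Poisson number of copies with mean $n$.

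## APPENDIX B: PROOF OF LEMMA 1

Let $x_i$ be the eigenvalues of $\Lambda$, and put $u=B^2(\Lambda,bI)=\sum_i(\sqrt{x_i}-\sqrt b)^2$.

*Acceptance.* Since $u\le cbd$, we have $\operatorname{tr}\Lambda\le1.1bd$. Thus $|\lambda|\le3bd/2$ with probability at least $0.99$.

Call $i$ heavy if $x_i>2b$, and obtain $x'$ by setting the heavy entries to zero. Termwise comparison gives
$$\sum_{i\text{ heavy}}x_i\le12u,\qquad\sum_i(x_i'-b)^2\le6bu.$$
Order the alphabet so that the heavy letters come last. Deleting them gives a subdiagram $\lambda'$ with the law corresponding to $x'$. If $N$ letters were deleted, then $Z(\lambda)\le Z_0(\lambda')+\tau N$. By (10) and the Chebyshev and Markov inequalities, with probability at least $0.98$,
$$Z(\lambda)\le3bu+10\sqrt{12b^2u+2b^2d^2}+1200\tau u.$$
We have $\tau\min\{1,\sqrt{b/d}\}\le200b$. The assumptions on $u$ and $\theta$ therefore make the right side at most $b\theta/30$.

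*Rejection.* If $\operatorname{tr}\Lambda>2bd$, the count $|\lambda|$ causes rejection with probability at least $0.9$. Assume otherwise.

Transfer mass from entries above $2b$ to entries below $2b$, never crossing this level, and fill one entry completely before starting another. This ends at a vector $y$ that is majorized by $x$ and has all entries at most $2b$. We claim that
$$bu\le6\sum_i(y_i-b)^2.$$
An unchanged entry satisfies $b(\sqrt{x_i}-\sqrt b)^2\le(y_i-b)^2$. If any entries change, then $p\ge1$ of them end at $2b$, and at most one ends elsewhere. Their total mass is preserved. So they contribute at most $\sum(x_i+b)\le3b(p+1)\le6bp$ to $u$, and at least $pb^2$ to $\sum_i(y_i-b)^2$. This proves the claim.

Under $y$, (10) gives $\mathbb EZ_0\ge b\theta/12$ and $\operatorname{Var}Z_0\le4b\,\mathbb EZ_0+2b^2d^2$. Since $\theta\ge Cd$, we have $Z_0\ge b\theta/24$ with probability at least $0.99$. By (11) with $j=\lceil\tau\rceil$, we also have $Z=Z_0$ with probability at least $0.99$. The vectors $x$ and $y$ have equal sums, so Fact 2 transfers this lower bound on $Z$ to $x$. □

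## APPENDIX C: PROOF OF LEMMA 2

Put $\Lambda=m\rho$, $\Gamma=m\sigma$ and $\theta=c_0m\alpha/J$, with $c_0$ a small constant. For $0\le l\le J$, let $b_l=2^lm\kappa/d$. Let $Q_l$ project onto the eigenspaces of $\Gamma$ with eigenvalue at most $b_l$, so that $Q_J=I$. Define
$$\Lambda_l=Q_l\Lambda Q_l+(b_lI-Q_l\Gamma Q_l).$$
We can prepare $\mathrm{Poi}(\Lambda_l)$ from $\mathrm{Poi}(\Lambda)$. Measure $\{Q_l,I-Q_l\}$ on each copy and keep the copies with the first outcome. Add an independent sample $\mathrm{Poi}(b_lI-Q_l\Gamma Q_l)$, and shuffle uniformly.

For each $l$, run Lemma 1 with $b=b_l$ a total of $O(\log J)$ times and take the majority. Accept if all levels accept. Capping the total number of copies at $O(mJ\log J)$ adds at most $0.01$ to the error.

Monotonicity of $B$ gives $B^2(\Lambda_l,b_lI)\le mB^2(\rho,\sigma)$. Hence (6) implies the acceptance condition at every level.

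For rejection, suppose that $B^2(\Lambda_l,b_lI)<\theta$ for every $l$. We show that $\rho$ is then not separated from $\sigma$. Put $\Delta=\Lambda-\Gamma$ and $E_l=\sqrt{\Lambda_l}-\sqrt{b_l}I$. Then
$$Q_l\Delta Q_l=2\sqrt{b_l}E_l+E_l^2,\qquad\|E_l\|_2^2<\theta.$$
For $l\ge1$ put $P_l=Q_l-Q_{l-1}$. On the range of $P_l$ we have $\Gamma\succeq b_l/2$. Thus
$$G=\sum_{l=1}^J2\sqrt{b_l}\,\Gamma^{-1/2}P_lE_l\big(Q_{l-1}+\tfrac12P_l\big)$$
satisfies $\|G\|_2^2\le8J\theta$, because its summands have orthogonal ranges. Writing $\Delta=Q_0\Delta Q_0+\sum_{l\ge1}(Q_l\Delta Q_l-Q_{l-1}\Delta Q_{l-1})$ gives
$$\Delta=\sqrt\Gamma G+G^\dagger\sqrt\Gamma+F,\qquad F=Q_0\Delta Q_0+\sum_{l\ge1}\big(Q_lE_l^2Q_l-Q_{l-1}E_l^2Q_{l-1}\big).$$
Here $\|F\|_1\le2\sqrt{m\kappa\theta}+3J\theta$.

In the trace case,
$$\|\Delta\|_1\le2\sqrt m\,\|G\|_2+\|F\|_1\le C\sqrt{c_0}\,m\varepsilon<2m\varepsilon.$$
In the Chernoff case, let $\Lambda'=(\sqrt\Gamma+G^\dagger)(\sqrt\Gamma+G)$. Then $B(\Lambda',\Gamma)\le\|G\|_2$ and $B^2(\Lambda,\Lambda')\le\|\Lambda-\Lambda'\|_1\le\|G\|_2^2+\|F\|_1$. Hence
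$$B^2(\Lambda,\Gamma)\le C\sqrt{c_0}\,m\alpha<m\alpha/3.$$
In both cases $\rho$ is not separated from $\sigma$. □

## APPENDIX D: PROOF OF LEMMA 3

*Step 1: Two kinds of random factors.* Write $\chi_\lambda(W)=s_\lambda(W)/s_\lambda(I)$ and $f[\lambda]=\prod_{\square\in\lambda}f(z(\square))$. If $W\succeq0$ has a unitarily invariant law, Schur's lemma gives, for fixed $V\succeq0$,
$$\mathbb E\chi_\lambda(V^{1/2}WV^{1/2})=\chi_\lambda(V)\,\mathbb E\chi_\lambda(W).\tag{12}$$

The first factor is the complex Wishart matrix $V$ with $\nu$ degrees of freedom and mean $I$. In its Bartlett decomposition $\nu V=Y^\dagger Y$, the matrix $Y$ is upper triangular with independent entries. The entries above the diagonal are standard complex Gaussians, and $Y_{ii}^2\sim\mathrm{Gamma}(\nu-i+1)$.

The function $\chi_\lambda(\nu V)$ is the average over unitary conjugations of the highest-weight matrix coefficient $\prod_iY_{ii}^{2\lambda_i}$. Taking Gamma moments gives
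$$\mathbb E\chi_\lambda(V)=\prod_{\square\in\lambda}(1+z/\nu).\tag{13}$$
Moreover, for unitarily invariant events, tilting the law of $V$ by $s_\lambda(V)$ just replaces the Gamma shapes by $\nu-i+1+\lambda_i$.

The second factor is a *spike* $F_a=I+(1/y-1)vv^\dagger$. Here $v$ is a uniform unit vector and $y\sim\mathrm{Beta}(a+1,d)$ is independent of it. With $l_i=\lambda_i+d-i$, the Weyl character formula gives (see [24])
$$\chi_\lambda(x,1,\dots,1)=\frac{(d-1)!}{(x-1)^{d-1}}\sum_i\frac{x^{l_i}}{\prod_{j\ne i}(l_i-l_j)}.$$
Put $x=1/y$, integrate term by term, and sum the partial fractions. For real $a\ge\lambda_1$ this yields
$$\mathbb E\chi_\lambda(F_a)=\prod_{i=1}^d\frac{a+i}{a+i-\lambda_i}=\prod_{\square\in\lambda}\frac{a+1-z}{a-z}.\tag{14}$$

Let $P(z)=\prod_{i=1}^K(1-z/a_i)$ with $a_i>0$, and let $r$ be a positive integer. Take independent spikes with parameters $a_i,a_i+1,\dots,a_i+r-1$ for each $i$. Combine them by repeated sandwiching as in (12), and call the result $W_P$. Its law is unitarily invariant, and $W_P-I$ is positive semidefinite of rank at most $R=rK$. When $\lambda_1\le\min_ia_i$, (14) telescopes to
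$$\mathbb E\chi_\lambda(W_P)=\prod_{\square\in\lambda}\frac{P(z-r)}{P(z)}.$$

*Step 2: Spikes that imitate the Wishart factor.* Set
$$w=\lceil30\sqrt n\rceil,\qquad A=4w,\qquad K=\lceil\log_2(1000n)\rceil,\qquad r=\lceil16A^2K^4/\nu\rceil.$$
The assumptions give $A\le d$ and $R\le32A^2K^5/\nu\le A/100$. Put $\zeta=(r\nu)^{-1/2}\le1/(4AK^2)$, and define
$$g(z)=\prod_{i\ge1}\Big(1+\frac z{\nu+ir}\Big)e^{-z/(\nu+ir)}=\sum_{j\ge0}g_jz^j.$$
Telescoping gives $g(z-r)/g(z)=g(-r)(1+z/\nu)$. Since $\sum_i(\nu+ir)^{-2}\le\zeta^2$, the $j$th Taylor coefficient of $\log g$ has modulus at most $\zeta^j/j$. Hence $|g_j|\le\zeta^j$.

Let $T(x)=T_K(2Ax-1)$, where $T_K$ is the Chebyshev polynomial. Let $t_K$ be the leading coefficient of $T$. Define $P_1(z)=z^KT(1/z)/t_K$, and let $P_0$ be the degree-$K$ Taylor polynomial of $P_1g$. Both equal $1$ at zero, and $P_1$ has $K$ real roots larger than $A$.

The same holds for $P_0$. To see this, write $[\cdot]_+$ for the polynomial part. Then
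$$t_Kx^KP_0(1/x)=T(x)+\sum_{j=1}^Kg_j\,[T(x)/x^j]_+.$$
Taylor's theorem and Markov's polynomial inequality give $|[T(x)/x^j]_+|\le(2AK^2)^j/j!$ on $[0,1/A]$. The sum is therefore at most $e^{1/2}-1<1$ in modulus. As $T$ alternates between $\pm1$ at $K+1$ points of this interval, the left side has $K$ roots in $(0,1/A)$.

Define $W_0=W_{P_0}$ and $W_1=V^{1/2}W_{P_1}V^{1/2}$, with independent factors. For $\lambda_1\le A$ we have $\mathbb E\chi_\lambda(W_i)=f_i[\lambda]$, where
$$f_0(z)=\frac{P_0(z-r)}{P_0(z)},\qquad f_1(z)=\Big(1+\frac z\nu\Big)\frac{P_1(z-r)}{P_1(z)}.$$

The function $\phi=\log(P_0/(P_1g))$ is analytic on $|z|<A$ and vanishes to order $K+1$ at zero. For $j>K$, its $j$th coefficient has modulus at most $(2K+1)A^{-j}/j\le2A^{-j}$. So $|\phi|\le2^{1-K}$ on $|z|\le A/2$. Also,
$$f_0(z)/f_1(z)=g(-r)\,e^{\phi(z-r)-\phi(z)}.$$
Let $\mathcal T$ be the set of $n$-box diagrams that fit in a $w\times w$ square. We conclude that
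$$e^{-0.004}\le\frac{f_0[\lambda]}{g(-r)^nf_1[\lambda]}\le e^{0.004}\qquad\text{for all }\lambda\in\mathcal T.$$

*Step 3: Truncation.* Put $X=100d/A$. Let $\mathcal G_0$ be the event $\|W_0\|\le X$. Let $\mathcal G_1$ be the event that $\|W_1\|\le X$ and
$$\begin{gathered}d/2\le\operatorname{tr}V\le2d,\quad\text{and for every real }t,\\ V-tI\text{ has at least }\lfloor d/4\rfloor\text{ singular values of size at least }\sqrt{d/\nu}/8.\end{gathered}\tag{15}$$
Fix $\lambda\in\mathcal T$, and tilt the joint law of the factors by $s_\lambda(W_i)$. We claim that $\mathcal G_i$ then has probability at least $0.99$.

First, $\|W\|^w\le s_{(w)}(W)$. By Pieri's rule, $s_\lambda s_{(w)}$ is a sum of Schur polynomials of diagrams obtained by adding a horizontal strip of $w$ boxes. The new boxes have $|z|\le A/2$, where $0<f_i\le2$. Therefore
$$\frac{\mathbb E[s_\lambda(W_i)\|W_i\|^w]}{\mathbb Es_\lambda(W_i)}\le2^ws_{(w)}(I)\le\Big(\frac{4ed}w\Big)^w.$$
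By Markov's inequality, $\|W_i\|>X$ has tilted probability at most $2^{-w}$.

Next, by (12), the marginal law of $V$ is tilted by $s_\lambda(V)$. Step 1 thus describes its spectrum. The following statements hold with probability tending to one as $d\to\infty$, uniformly in $\lambda$, and also without tilting.

- The variable $\nu\operatorname{tr}V$ is $\mathrm{Gamma}(d\nu+|\lambda|)$, so $d/2\le\operatorname{tr}V\le2d$.
- Split $Y$ into blocks after row and column $p=\lfloor d/4\rfloor$. The upper-left block $Y'$ has diagonal entries at least $\sqrt{\nu/2}$, and its off-diagonal part has norm $O(\sqrt d)$. Since $\nu\ge Cd$, all its singular values are at least $\sqrt\nu/2$.
- The upper-right block $Y''$ is a $p\times(d-p)$ Gaussian matrix, so all its singular values are at least $\sqrt d/4$.

For every $t$, the upper-right block of $V-tI$ is $Y'^\dagger Y''/\nu$. This proves (15), and hence the claim.

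*Step 4: The states.* Reweight the original law of the factors by $(\operatorname{tr}W_i)^n\mathbf 1_{\mathcal G_i}$. Under this law, let $\rho_i=W_i/\operatorname{tr}W_i$. The diagram obtained from $\mathbb E\rho_i^{\otimes n}$ has law
$$p_i(\lambda)\ \propto\ \dim(\lambda)\,\mathbb E[s_\lambda(W_i)\mathbf 1_{\mathcal G_i}].$$

Both $W_0-I$ and $W_1-V$ are positive semidefinite of rank at most $R$, and $RX\le d$. On $\mathcal G_i$ we therefore have $d/2\le\operatorname{tr}W_i\le3d$ and $\|\rho_i\|\le50/w$. By (11), $p_i(\mathcal T)\ge1-2^{1-w}\ge0.999$.

By Steps 2 and 3, the ratio $p_0/p_1$ on $\mathcal T$ is a constant times a factor in $[0.986,1.015]$. Comparing total masses shows that the constant is at least $0.984$. Hence $p_0\ge0.97p_1$ on $\mathcal T$, and property 1 follows.

For any two realizations, $(\operatorname{tr}W_1)(\rho_1-\rho_0)$ differs from some $V-tI$ by a matrix of rank at most $2R\le d/50$. By (15), it has at least $d/5$ singular values of size at least $\sqrt{d/\nu}/8$. Dividing their sum by $2\operatorname{tr}W_1\le6d$ gives property 2.

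Finally, $\operatorname{tr}W_0\ge d$. So at most $R$ eigenvalues of $\rho_0$ exceed $1/d$, and each is at most $X/d$. Their sum is at most $100R/A\le C\sqrt n\log^5d/\nu$, which is property 3. □
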